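# On the Optimal Cell Width of a Histogram: Sharp $L_2$ Theory

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider $k$ independent observations from a density $f$ carried by a closed interval $I$. Starting from a reference point $x_0$, cut $I$ into cells $[x_0+jh,\,x_0+(j+1)h)$. Over each cell, the histogram $H$ equals the fraction of the sample in that cell, divided by $h$. Its risk is

$$\psi_k(h)=E\int_I (H-f)^2 .\tag{1.1}$$

If $I$ has a finite endpoint, $x_0$ is taken to be an endpoint. A width $h$ is *admissible* if the cells tile $I$, which is a restriction only when $I$ is finite. It is *optimal* if it minimizes $\psi_k$ among admissible widths. Two smoothness conditions will be used.

(1.2) $f$ is locally absolutely continuous on $I$, and $0<\int_I f'^2<\infty$.

(1.3) $f$ is not constant on $I$, both $f$ and $f'$ are locally absolutely continuous on $I$, and $f''\in L_p$, where $1\le p<\infty$.

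Lemma (2.5) shows that (1.3) implies (1.2), with $f'$ bounded. Put

$$\gamma=\int_I f'^2,\qquad d=\int_I f^2,\qquad \alpha=(6/\gamma)^{1/3},\qquad \beta=\tfrac14\,6^{2/3}\gamma^{1/3}.$$

The main theorem of Freedman and Diaconis (1981), cited below as FD, assumes (1.2) and (1.3) with $p\le2$. Its conclusion is the following.

(1.4) Every optimal width is $\alpha k^{-1/3}+O(k^{-1/2})$. For each fixed $M$, $\psi_k(h)=\beta k^{-2/3}+O(k^{-1})$ uniformly over admissible $h$ with $|h-\alpha k^{-1/3}|\le Mk^{-1/2}$.

This paper finds the exact range of $p$ for which (1.4) is guaranteed, and the best error terms for every finite $p$. Define two exponents:

| | $1\le p\le 2$ | $2\le p\le 5/2$ | $5/2\le p\le3$ | $3\le p<\infty$ |
|---|---|---|---|---|
| $\rho$ | $1/2$ | $1/2$ | $1/2$ | $p/(3p-3)$ |
| $\rho^*$ | $(2p+1)/(3p+3)$ | $5/9$ | $p/(3p-3)$ | $p/(3p-3)$ |

(1.5) **Theorem.** *Assume* (1.3).

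(a) *Every optimal width is $\alpha k^{-1/3}+o(k^{-\rho})$. Along any sequence of admissible widths of this form,*
$$\psi_k(h)=\beta k^{-2/3}-d\,k^{-1}+o(k^{-2\rho}).$$

(b) *There is a set of integers of natural density one, depending on $f$ and $x_0$, such that* (a) *holds with $\rho^*$ in place of $\rho$ as $k\to\infty$ through that set.*

For instance, if $f''\in L_2$, then for almost all sample sizes the error in the width is $o(k^{-5/9})$, and the error in the two-term formula for the risk is $o(k^{-10/9})$. None of the error terms in (1.5) can be reduced, even by a factor tending slowly to zero.

(1.6) **Theorem.** *Fix $1\le p<\infty$ and positive numbers $\varepsilon_k\to0$.*

(a) *There is a density satisfying* (1.3), *on $[0,1]$ or on the line, such that for infinitely many $k$ every optimal width $h$ satisfies*
$$|h-\alpha k^{-1/3}|>\varepsilon_kk^{-\rho},\qquad \psi_k(h)<\beta k^{-2/3}-d\,k^{-1}-\varepsilon_kk^{-2\rho}.$$

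(b) *There is such a density for which these inequalities hold, with $\rho^*$ in place of $\rho$, on a set of $k$ of positive upper density.*

In particular, (1.4) can fail for every $p>3$. It holds for all $p\le3$, by (2.7) and (4.3) below. A second derivative is not needed for it at all. Let

$$W(y)=\int_{\{x:\ x,\,x+y\in I\}}[f'(x+y)-f'(x)]^2dx,\qquad G(t)=\int_I f'(x)^2\cos 2\pi t(x-x_0)\,dx .$$

(1.7) **Theorem.** *Assume* (1.2).

(a) *Suppose $W(y)=O(y)$ as $y\downarrow0$, and $G(1/h)=O(h)$ as $h\to0$ through admissible widths. Then* (1.4) *holds.*

(b) *These two conditions are also necessary for* (1.4) *if $f'$ is bounded. When $I$ is infinite, boundedness may be replaced by $\int_{I\cap[x_0-\varepsilon,\,x_0+\varepsilon]}f'^2=O(\varepsilon)$.*

(c) *Let $I$ be the line. If $W(y)=O(y)$ and $\int f'(x)^2e^{2\pi itx}dx=O(1/t)$, then* (1.4) *holds for every $x_0$. Otherwise it fails for almost every $x_0$.*

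In a note in their Sect. 4, FD guess that the optimal width is unique. The guess is false, even for very smooth densities and large samples. It becomes true for large samples under a tail condition.

(1.8) **Theorem.** *Let $I$ be the line or $[0,\infty)$, with $x_0=0$.*

(a) *There is a $C^\infty$ density, with all derivatives in $L_1\cap L_\infty$, which has infinitely many optimal widths for every $k\ge1$.*

(b) *Assume* (1.2). *Suppose $f'$ and $f''$ are locally absolutely continuous, and $xf''(x)$ and $x^2f'''(x)$ are in $L_2$. Then the optimal width is unique for all large $k$.*

The leading terms in (1.4) appear in Scott (1979). First-order results for several dimensions and for unequal cells are due to Lecoutre (1985) and Kogure (1987). Wand (1997) estimates the width from the data, a problem not considered here. Blu and Unser (1999, 2004) give Fourier formulas for the error which are exact after averaging over the position of the grid. That averaging removes the term $G$, which drives several of the results above. For kernel estimators, Marron and Wand (1992) found that the exact risk can have several local minima, and Kabgani and Lotfian (2026) treat the first-order expansion with a weak second derivative.

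The closest earlier work known to us is FD itself. The term $-d/k$ is visible in their Proposition (1.10), and for $p\le2$ part (a) of (1.5) follows readily from their Corollary (2.20). They argue by examples that $p$ cannot exceed 2. As they point out, however, their examples with $2<p<\infty$ are not integrable. It is the integrability of a density that moves the threshold to 3.

To separate the bias from the sampling error, let $u_h$ denote the function obtained by averaging $u$ over each cell. Put

$$B(h)=\int_I(f-f_h)^2=d-\int_If_h^2,\qquad J_k(h)=\frac1{(k+1)h}+B(h).$$

Under (1.2), $f$ is uniformly continuous and integrable, so it is bounded and $d<\infty$. The cell counts are binomial, so the integrated variance of $H$ is $1/(kh)-k^{-1}\int f_h^2$. Hence

$$\psi_k(h)=\frac{k+1}{k}J_k(h)-\frac dk .\tag{1.9}$$

Section 2 studies $B$. Section 3 constructs the examples, including the one for (1.8a). The remaining assertions are proved in Sect. 4.

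## 2. The Remainder in the Bias

After an affine change of variable, $x_0=0$ and $I$ is the line, $[0,\infty)$ or $[0,1]$. Write $g=f'$, $b=\gamma/12$ and $t=1/h$. Call $t$ admissible when $h$ is. For $I=[0,1]$ this means that $t$ is a positive integer. Define $R$ at admissible $t$ by

$$B(h)=h^2[\,b-R(t)\,].$$

The letters $c$ and $C$ denote positive constants which may change from line to line, and $\asymp$ means equality up to such constants. The Fourier transform is $\hat u(t)=\int u(x)e^{-2\pi itx}dx$.

Let $\{x\}$ be the fractional part of $x$. Put $K(x,y)=\min(\{x\},\{y\})-\{x\}\{y\}$ if $x$ and $y$ have the same integer part, and $K(x,y)=0$ otherwise. Thus $0\le K\le\frac14$. This kernel is used in FD. Symmetrizing their formula splits $R$ into an oscillating part and a nonnegative part.

(2.1) **Proposition.** *Assume* (1.2). *Then $R=A+V$, where*
$$A(t)=\sum_{m\ge1}\frac{G(mt)}{2\pi^2m^2},\qquad V(t)=\frac t2\iint_{I\times I}K(tu,tv)\,[g(u)-g(v)]^2du\,dv .$$
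*Moreover $R(t)\to0$ as $t\to\infty$, and*
$$0\le V(t)\le\tfrac14\sup_{0<y\le 1/t}W(y),\qquad B(h)\le\gamma h^2/8,\qquad |R(t)|\le\gamma/12.\tag{2.2}$$

*Proof.* On $[0,h]$ we have $f(x)=f(0)+\int_0^h1\{u<x\}g(u)\,du$. Taking the variance for uniformly distributed $x$ gives
$$\int_0^h(f-f_h)^2=\int_0^h\!\!\int_0^h hK(tu,tv)\,g(u)g(v)\,du\,dv.$$
Substitute $2g(u)g(v)=g(u)^2+g(v)^2-[g(u)-g(v)]^2$, and use
$$\int_0^h hK(tu,tv)\,dv=\frac{u(h-u)}2=h^2\Big[\frac1{12}-\sum_{m\ge1}\frac{\cos2\pi mtu}{2\pi^2m^2}\Big].$$
Summing over the cells proves the identity.

The bound on $V$ holds because $K(tu,tv)=0$ for $|u-v|>h$. The bound on $B$ holds because $u(h-u)/2\le h^2/8$ and $V\ge0$. Together with $B\ge0$, it gives the bound on $R$. Finally, $G(t)\to0$ by the Riemann–Lebesgue lemma, and $W(y)\to0$ by continuity of translation. □

*Note.* Only $g\in L_2(I)$ was used. So (2.1) applies to $R(t)$ as a quadratic form in an arbitrary $g\in L_2(I)$. Also, $V(t)^{1/2}$ is a seminorm in $g$, bounded by $\|g\|_2$.

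(2.3) **Proposition.** *Assume* (1.2). *The two conditions of* (1.7a) *imply $R(t)=O(1/t)$. Under the extra assumption in* (1.7b), *the converse holds.*

*Proof.* The first claim is immediate from (2.1). For the converse, cancellation between $A$ and $V$ has to be excluded. This is done by averaging over $t$. Mixing partitions is a familiar device in inverse theorems for splines; see DeVore and Lorentz (1993, Chap. 12).

Let $T$ be a large integer, and let $t=T+U_1+U_2$. Here $U_1,U_2$ are independent and uniform, on $[0,T]$ if $I$ is infinite and on $\{1,\dots,T\}$ if $I=[0,1]$. Let $z(x)$ be $|x|$ in the first case, and the distance from $x$ to the nearest integer in the second. Then
$$|E\cos2\pi tx|\le\min\{1,(2Tz(x))^{-2}\}.$$

It follows that $|EG(mt)|\le C/T$, uniformly in $m$. In the first case, use $z(mx)\ge|x|$ and the bound $\int_{|x|\le\varepsilon}g^2\le C\varepsilon$ at $\varepsilon=2^i/T$, $i\ge0$. In the second, use the boundedness of $g$ and the periodicity of $z$. Hence $EA(t)=O(1/T)$. Since $R(t)=O(1/t)$, we get $EV(t)=O(1/T)$.

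Suppose $z(u)\ge1/T$. Then $E\cos2\pi tu\le\frac14$, so with probability at least $\frac16$ we have $\cos2\pi tu\le\frac12$, that is, $\{tu\}\in[\frac16,\frac56]$. Put $\delta=1/(36T)$. If $|v-u|\le\delta$, then $|tv-tu|\le\frac1{12}$, so $K(tu,tv)\ge\frac1{144}$ on that event. Consequently
$$\iint_{z(u)\ge1/T,\ |u-v|\le\delta}[g(u)-g(v)]^2du\,dv\le\frac CT\,EV(t)=O(\delta^2).$$
The corresponding integral over $z(u)<1/T$ is at most $8\delta\int_{z\le2/T}g^2=O(\delta^2)$.

Thus $\int_0^\delta W=O(\delta^2)$. By monotonicity of the integral, this holds for all small $\delta$. Averaging the inequality $W(y)\le2W(y')+2W(y-y')$ over $0<y'<y$ gives
$$W(y)\le\frac4y\int_0^yW=O(y).$$

Now $V(t)=O(1/t)$ by (2.2), so $A(t)=O(1/t)$. Since $G$ is bounded, Möbius inversion applies. With $\mu$ the Möbius function,
$$G(t)=2\pi^2\sum_{m\ge1}\mu(m)m^{-2}A(mt)=O(1/t).\qquad\square$$

For the rest of this section, assume (1.3). Put $q=p/(p-1)$, $r=2p/(p+1)$, $\kappa=1-1/\min(p,2)$, and

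$$\sigma=6\rho-2=\min\Big\{1,\frac2{p-1}\Big\},\qquad \tau=6\rho^*-2=\min\Big\{\frac2{2-\kappa},\frac2{p-1}\Big\}.\tag{2.4}$$

Thus $\sigma\le\tau\le4/3$ and $\tau\le1+\kappa\tau/2$.

Continue $f$ linearly past any finite endpoint of $I$, and multiply by a smooth function which is 1 on $I$ and 0 at distance one or more from $I$. The extension is in $L_1(\mathbb R)$, with second derivative in $L_p(\mathbb R)$. Let $\tilde g$ be its first derivative, and put
$$\omega_a(\delta)=\sup_{|y|\le\delta}\|\tilde g(\cdot+y)-\tilde g\|_a .$$

(2.5) **Lemma.** *The function $\tilde g$ vanishes at infinity and lies in $L_a$ for $r\le a\le\infty$. As $\delta\to0$,*

(a) $\omega_2(\delta)^2=o(\delta^\tau)$;

(b) $\omega_q(\delta)=O(\delta^{\tau-1})$, *if* $1<p<3$;

(c) $\omega_{2q}(\delta)=o(\delta^{\sigma})$, *if* $p>3$.

*Proof.* We use the following case of the Gagliardo–Nirenberg inequality (Nirenberg, 1959). If $u\in L_1(\mathbb R)$ and $u''\in L_p(\mathbb R)$, then $u'\in L_r$ and $\|u'\|_r^2\le C\|u\|_1\|u''\|_p$.

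So $\tilde g\in L_r$ and $\omega_r(\delta)=o(1)$. Since $\tilde g'\in L_p$, we also have $\omega_p(\delta)=O(\delta)$ and $\omega_\infty(\delta)=o(\delta^{1-1/p})$. In particular $\tilde g$ is uniformly continuous, and the first assertion follows.

Suppose $p\le2$. Hölder interpolation between $p$ and $\infty$ gives $\omega_a(\delta)=O(\delta^{1-1/p+1/a})$ for $a\ge p$, with $o$ in place of $O$ when $a>p$. Take $a=2$ and $a=q$, and observe that $3-2/p\ge 2p/(p+1)=\tau$. This inequality is strict at $p=2$.

Suppose $p>2$. Interpolation between $r$ and $p$ gives
$$\omega_a(\delta)=o(\delta^\theta),\qquad \theta=\frac{p+1-2p/a}{p-1},\qquad r\le a<p .$$
For $a=2$, $q$, $2q$, the exponent $\theta$ is $\frac1{p-1}$, $\frac2{p-1}-1$, $\frac2{p-1}$ respectively. Each of these values of $a$ is in the allowed range when it is needed. □

For any $u$ on the line, $|u(x)-u_h(x)|\le h^{-1}\int_{-h}^h|u(x+y)-u(x)|\,dy$. So Minkowski's inequality gives

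$$\|u-u_h\|_a\le2\sup_{|y|\le h}\|u(\cdot+y)-u\|_a .\tag{2.6}$$

(2.7) **Proposition.** $V(t)=o(t^{-\tau})$ *and* $R(t)=o(t^{-\sigma})$.

*Proof.* The bound on $V$ follows from (2.2) and (2.5a). It remains to show that $G(t)=o(t^{-\sigma})$.

If $p\le3$, then $q\ge r$, so $gg'\in L_1$. Integrate by parts. For admissible $t$ the boundary terms vanish, and
$$G(t)=-\frac1{\pi t}\int_Ig(x)g'(x)\sin2\pi tx\,dx=o(1/t).\tag{2.8}$$

If $p>3$, note that $\cos2\pi tx$ has mean zero on each cell, and that $r$ and $2q$ are conjugate exponents. By (2.6) and (2.5c),
$$|G(t)|\le\|\tilde g^2-(\tilde g^2)_h\|_1\le4\|\tilde g\|_r\,\omega_{2q}(h)=o(h^\sigma).\qquad\square$$

Part (b) of (1.5) needs more than the smallness of $R$ at most points, because one large value of $R$ can attract the minimizer from some distance. For $1\le\Delta\le T/2$, define the seminorm
$$N_{T,\Delta}(F)=\frac1T\int_T^{2T}\sup_{|s-t|\le\Delta}|F(s)|\,dt .$$

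(2.9) **Lemma.** *Let $1<p<3$ and $w\in L_p(\mathbb R)$. With $C$ independent of $w$, $T$ and $\Delta$,*
$$N_{T,\Delta}(\widehat{\tilde gw})\le C\|w\|_p\,[(\Delta/T)^\kappa+T^{1-\tau}].$$
*For fixed $w$, the factor $C\|w\|_p$ can be replaced by a nonincreasing function $\varepsilon(T)\to0$ which does not depend on $\Delta$.*

*Proof.* Write $N=N_{T,\Delta}$ and $a=\min(p,2)$. First let $u\in L_a$ be supported on an interval of length $\ell\le1/\Delta$. Translation does not change $|\hat u|$, so take the interval to be $[0,\ell]$. As in Gallagher's (1967) proof of the large sieve,
$$\sup_{|s-t|\le\Delta}|\hat u(s)|\le\int_{t-\Delta}^{t+\Delta}\Big(\frac{|\hat u|}{2\Delta}+|\hat u'|\Big).$$
Integrate in $t$, and apply the Hölder and Hausdorff–Young inequalities:
$$N(\hat u)\le\frac1T\int_0^{3T}\big(|\hat u|+2\Delta|\hat u'|\big)\le CT^{-\kappa}(1+\Delta\ell)\|u\|_a\le CT^{-\kappa}\|u\|_a .$$

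Next let $v\in L_q$ take the constant value $v_J$ on each cell $J$ of width $\ell\le1/\Delta$. Two more uses of Hölder's inequality give
$$N(\widehat{vw})\le CT^{-\kappa}\ell^{1/a-1/p}\sum_J|v_J|\,\|w1_J\|_p\le C(T\ell)^{-\kappa}\|v\|_q\|w\|_p .$$

Let $\ell_i=2^{-i}/\Delta$, and choose $n$ with $1/T\le\ell_n<2/T$. Let $v_i$ be the average of $\tilde g$ over cells of width $\ell_i$. Then $\|v_0\|_q\le\|\tilde g\|_q$. By (2.5b) and (2.6), $\|\tilde g-v_i\|_q\le C\ell_i^{\tau-1}$. Write
$$\tilde g=v_0+\sum_{i=1}^n(v_i-v_{i-1})+(\tilde g-v_n).$$
Use $N(\hat u)\le\|u\|_1$ for the last term, and the preceding estimate for the others:
$$N(\widehat{\tilde gw})\le C\|w\|_p\Big[(\Delta/T)^\kappa+T^{1-\tau}\sum_{i=1}^n(T\ell_i)^{\tau-1-\kappa}+T^{1-\tau}\Big].$$
The sum is bounded, because $\tau-1\le\kappa\tau/2<\kappa$.

For the last assertion, approximate $w$ in $L_p$ by a smooth $w_0$ of compact support. Then $\tilde gw_0$ is absolutely continuous with compact support, so $N(\widehat{\tilde gw_0})=O(1/T)=o(T^{1-\tau})$, uniformly in $\Delta$. Apply the first assertion to $w-w_0$. □

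(2.10) **Proposition.** *Let $1<p<3$. For real $t>0$, put*
$$R^*(t)=\sup\Big\{\frac{|R(s)|}{t^{-\tau}+(s/t-1)^2}:\ s>t/2,\ s\text{ admissible}\Big\}.$$
*Then $T^{-1}\int_T^{2T}R^*(t)\,dt\to0$ as $T\to\infty$.*

*Proof.* Set $R=0$ at inadmissible points. Let $F=\widehat{\tilde gw}$, with $w=g'1_I$. By (2.8), $|A(s)|\le s^{-1}\sum_mm^{-3}|F(ms)|$. Also $N_{T,\Delta}(F(m\,\cdot))=N_{mT,m\Delta}(F)$. So (2.9) and the bound on $V$ in (2.7) give
$$N_{T,\Delta}(R)\le o(1)\,[T^{-1}(\Delta/T)^\kappa+T^{-\tau}],$$
uniformly in $\Delta$.

Take $\Delta_j=2^jT^{1-\tau/2}$, for those $j\ge0$ with $\Delta_j\le T/2$. Since $\tau\le1+\kappa\tau/2$,
$$N_{T,\Delta_j}(R)\le o(1)\,2^{j\kappa}T^{-\tau}.$$

Let $T\le t\le2T$. If $j$ is the least index with $|s-t|\le\Delta_j$, the denominator in $R^*(t)$ is at least $c4^jT^{-\tau}$. If there is no such index, then $|s-t|>T/4$, and the denominator is at least $c$. Therefore
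$$\frac1T\int_T^{2T}R^*\le o(1)\sum_{j\ge0}2^{j(\kappa-2)}+C\sup_{s>T/2}|R(s)|\to0.\qquad\square$$

## 3. Examples

The first two constructions develop the oscillating series and the rows of bumps in Sect. 3 of FD. The new feature is that $R$ is made to peak along an arithmetic progression, so that many sample sizes are affected at once.

Fix $0<\nu<2$. Given even integers $M_1<M_2<\cdots$, put
$$\eta_j=2^jM_j^{-2},\qquad \Delta_j=\big\lceil(2^{-j}M_j)^{2/\nu}/M_j\big\rceil,\qquad T_j=M_j\Delta_j .$$
For fixed $j$, letting $M_j\to\infty$ gives $\Delta_j\to\infty$, $M_j\eta_j\to0$ and $T_j^2\eta_j\to\infty$. Throughout, each $M_j$ is taken sufficiently large in terms of $j$ and its predecessors. In particular $T_j\ge4^j$, $T_{j+1}\ge4T_j$, and

$$M_j\asymp2^jT_j^{\nu/2},\qquad \eta_j\asymp2^{-j}T_j^{-\nu},\qquad \sum_jM_j\eta_j\le\frac1{100},\qquad \sum_{i>j}\eta_i\le 2^{-j}\eta_j.\tag{3.1}$$

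The index $j$ is often dropped. Call an integer $m\in[1.5M,1.6M]$ a *trap at stage $j$* if there is an admissible $t'$ with $|t'-m\Delta|\le\Delta$ such that

$$c\eta\le R(t')\le C\eta,\qquad R(t)\le R(t')-c\eta\quad\text{for admissible }t\text{ with }m+0.4\le t/\Delta\le m+0.6.\tag{3.2}$$

Here $c$ and $C$ must not depend on $j$ or $m$.

(3.3) *Example.* Let $I=[0,1]$.

(a) For $\nu=1$, there is a nonconstant density with $f''$ continuous, such that $1.5M_j$ is a trap for all large $j$.

(b) For $1\le p<\infty$ and $\nu=2/(2-\kappa)$, there is a density satisfying (1.3), such that every integer in $[1.5M_j,1.6M_j]$ is a trap for all large $j$.

*Construction.* Choose $P_j(x)=\sum_{M\le m<2M}e_m\cos2\pi mx$, with $|e_m|\le1$, as follows.

- In case (a), $P_j(x)=\cos3\pi Mx$.
- In case (b) with $p\le2$, take $e_m=1-|2m-3M|/M$. Then $P_j$ is $\cos3\pi Mx$ times a Fejér kernel. So $\|P_j\|_1\le1$ and $\|P_j\|_\infty\le M$, whence $\|P_j\|_p\le M^\kappa$.
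- In case (b) with $p>2$, take $e_{2i}=-e_{2i+1}=\pm1$. By Khintchine's inequality, the signs can be chosen so that $\|P_j\|_p\le CM^{1/2}=CM^\kappa$.

In every case, each $m$ claimed to be a trap lies within 1 of some $m'$ with $e_{m'}\ge\frac12$. Put
$$u_j(x)=\eta_jP_j(\Delta_jx),\qquad u(x)=\sum_ju_j(x)=\sum_{n\ge1}a_n\cos2\pi nx,\qquad f(x)=\tfrac12+x+\int_0^xu .$$
The frequencies of $u_j$ lie in $[T_j,2T_j)$, and $\sum|a_n|\le1/100$. So $f$ is a density, with $g=1+u$.

By Bernstein's inequality, $\|u_j'\|_p\le CT\eta\|P_j\|_p$. In case (b), (3.1) shows that this is $O(2^{-j(1-\kappa)})$. In case (a), $\|u_j'\|_\infty=O(2^{-j})$. Thus $f$ has the stated smoothness.

Two frequencies whose sum or difference is $n$ cannot both be less than $n/2$. Hence
$$\Big|\int_0^1u(x)^2\cos2\pi nx\,dx\Big|\le\Big(\sum_i|a_i|\Big)\sup_{i\ge n/2}|a_i| .\tag{3.4}$$
So $|G(n)-a_n|\le\eta/100$ for $n\ge T$. For integers $t\in[T,2T)$ and $l\ge2$, we have $|a_{lt}|\le2^{-j}\eta$. For these $t$, therefore,
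$$|A(t)-a_t/(2\pi^2)|\le\eta/1200+o(\eta).$$

Next apply the seminorm $V^{1/2}$ separately to $1+\sum_{i<j}u_i$ and to $\sum_{i\ge j}u_i$. By (2.2) and the rapid growth of the $M_j$,
$$V(t)\le T^{-2}\Big\|\sum_{i<j}u_i'\Big\|_2^2+2\sum_{i\ge j}M_i\eta_i^2=o(\eta).$$
So $|R(t)-a_t/(2\pi^2)|\le\eta/1000$ for large $j$. Finally, $a_{m'\Delta}\ge\eta/2$, while $a_t=0$ if $\Delta$ does not divide $t$. This proves (3.2), with $t'=m'\Delta$. □

*Note.* On $[0,1]$, let $f'(x)=\sum_{i\ge1}2^{-i}\cos(2\pi2^ix)$ and $f(0)=1$. Then $W(y)=O(y^2\log(1/y))$, and $|G(n)|\le2/n$ by the argument for (3.4). So (1.7a) applies. Yet $f'$ is not absolutely continuous, since its Fourier coefficients are not $o(1/n)$.

(3.5) *Example.* Let $p>2$ and $\nu=2/(p-1)$. There is a density on the line satisfying (1.3), such that every integer in $[1.5M_j,1.6M_j]$ is a trap for all large $j$.

*Construction.* Fix a $C^\infty$ density $\varphi$ on the line which is positive exactly on $(0,1)$. At stage $j$, put $w=1/(1.7T)$ and $\xi=2^{j/2}\eta T^{-3}$. Choose an even integer $n$ with $n\xi\asymp2^{-j/2}$. Let $f_j$ be the sum of the bumps
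$$\xi w^{-1}\varphi\big((x-i/\Delta)/w\big)$$
over $n$ consecutive integers $i$. Place these rows from left to right, with gaps of length at least 1. By (3.1),
$$\int f_j\asymp2^{-j/2},\qquad \int f_j'^2\asymp n\xi^2T^3\asymp\eta,\qquad \int|f_j''|^p\asymp n\xi\,(\xi T^3)^{p-1}T^2\asymp2^{-jp/2}.$$
So a constant multiple of $\sum f_j$ is a density satisfying (1.3). The multiple only rescales $R$, and will be ignored.

Let $1.5T\le t\le1.7T$. No cell meets two rows, so their contributions to $R(t)$ add. The earlier rows form a smooth function of compact support. By (2.1) they contribute $O(T^{-2})$, with a constant independent of $M_j$, and this is $o(\eta)$ if the $M_j$ grow fast enough. The later rows contribute $o(\eta)$, by (2.2) and (3.1).

In row $j$, no cell meets two bumps. Since $15h/17\le w\le h$, each bump is cut by at most one cell boundary. Suppose the mass of a bump is divided in the proportions $\lambda$ and $1-\lambda$. Then the bump contributes
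$$\xi^2\big[\|\varphi\|_2^2/w-t+2t\lambda(1-\lambda)\big]$$
to $B$. Let $\Lambda(t)$ be the average of $\lambda(1-\lambda)$ over the row. The row contributes $n\xi^2[Q(t)-2t^3\Lambda(t)]$ to $R(t)$, where
$$Q(t)=\frac{\|\varphi'\|_2^2}{12w^3}-t^2\Big(\frac{\|\varphi\|_2^2}w-t\Big).$$

Apply Wirtinger's inequality for periodic functions to a bump lying within one cell. It gives
$$Q(t)\ge\Big(\frac1{12}-\frac1{4\pi^2}\Big)\frac{\|\varphi'\|_2^2}{w^3}.$$
Thus $Q(t)\asymp T^3$. Also, $Q$ changes by $O(\Delta T^2)=o(T^3)$ over a distance $\Delta$.

At $t'=m\Delta$, every bump begins at a cell boundary, so $\Lambda(t')=0$. Now let $m+0.4\le t/\Delta\le m+0.6$. Of any two consecutive integers $i$, at least one has $\{-it/\Delta\}\in[0.2,0.8]$. The corresponding bump is cut at a point between $0.2$ and $0.91$ of the way along its support. So $\Lambda(t)\ge c$, and (3.2) follows. □

(3.6) *Example.* There is a density with the properties stated in (1.8a).

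The idea is that a small feature far from the origin makes $J_k$ oscillate rapidly in $h$. A fixed point argument then brings many of the resulting troughs to the same level, for all $k$ at once.

*Construction.* The density will be $f=\lambda f_0+\sum_{j\ge1}f_j$. Here $f_0\le2$ is a $C^\infty$ density supported in $[0,1]$. The pieces $f_j$ are $C^\infty$, take values in $[0,1]$, and have compact supports. These supports follow $[0,1]$ from left to right, with gaps longer than 4. The total mass of the pieces is $1-\lambda\le0.1$.

For any such $f$, we have $d\le2$. If $\pi_i$ are the cell probabilities, then
$$J_k(h)=d+\frac1h\Big(\frac1{k+1}-\sum_i\pi_i^2\Big).$$
So $J_k(1)\le d-0.31$, while $J_k(h)\ge d-0.25$ for $h\ge4$. For $h\le a_k=1/(2k+2)$, the definition of $J_k$ gives $J_k(h)\ge2\ge d$. The function $J_k$ is continuous, as one sees by approximating $f$ in $L_2$ by its partial sums. Hence optimal widths exist for every $k\ge1$, and they lie in $[a_k,4]$. For $h\le4$, $B(h)$ is the sum of the contributions of $\lambda f_0,f_1,f_2,\dots$.

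*The pieces.* Let $k(1),k(2),\dots$ take every positive integer value infinitely often. At stage $j$, write $k=k(j)$ and $a=a_k$. Choose $C^\infty$ functions $\chi_0,\dots,\chi_j$ with values in $[0,1]$, with disjoint compact supports in $(0,a)$, and with $\chi_l(z_l)=1$ at some point $z_l$. Put
$$\Phi=\sum_{l=0}^j\theta_{jl}\chi_l ,$$
where $\theta_{j0}=1$, and $\theta_{j1},\dots,\theta_{jj}\in[0,2]$ are parameters to be fixed at the end.

Choose a $C^\infty$ function $\Pi\ge0$ of compact support, equal on $[-5,5]$ to a constant which is at least $2\max_l\|\chi_l'\|_\infty$. Make its sides so gentle that $\int\Pi'^2\le1/100$. Set
$$f_j(x)=\delta_j\,(\Pi+\Phi')(x-L_j).$$
The mass of $f_j$ depends neither on the parameters nor on $L_j$. Take $\delta_j>0$ so small that, for all values of the parameters:

- the mass of $f_j$ is at most $2^{-j}/10$;
- $f_j$ and its first $j$ derivatives have $L_1$ and $L_\infty$ norms at most $2^{-j}$;
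- $\|f_j\|_2^2\le2^{-j}\delta_i^2/10$ for $1\le i<j$.

The location $L=L_j$ is chosen next.

*The troughs.* For $h\in[a,4]$, let $y(h)\in[0,h)$ be the distance from $L$ to the first cell boundary at or after $L$. On the cells meeting $[L,L+a]$, the function $\Pi(\cdot-L)$ is constant. So the contributions of $\Pi$ and $\Phi'$ to $B$ add. The only possibly nonzero cell integrals of $\Phi'(\cdot-L)$ are $\Phi(y(h))$ and $-\Phi(y(h))$. Therefore
$$J_k(h)-\delta_j^2\|\Phi'\|_2^2=S(h)-\frac{2\delta_j^2}h\Phi(y(h))^2+e(h).\tag{3.7}$$
Here $S(h)$ is $1/((k+1)h)$ plus the contributions of $\lambda f_0,f_1,\dots,f_{j-1}$. The term $e(h)$ comes from $\Pi$ and the later pieces. By (2.2) and the choice of the later $\delta_i$,
$$0\le e(h)\le\delta_j^2/50+\delta_j^2/10 .$$

Define
$$v(\theta)=\min_{a\le h\le4}\,[S(h)-2\delta_j^2\theta^2/h].$$
Then $v(0)-v(1)$ and $v(1)-v(2)$ are both at least $\delta_j^2/2$. Let $Z_{jl}$ be the set of $h\in[a,4]$ with $y(h)\in\operatorname{supp}\chi_l$. The sets $Z_{j0},\dots,Z_{jj}$ are compact and disjoint.

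The set $Z_{jl}$ contains every point of $[a,4]$ of the form $(L+z_l)/n$, with $n$ an integer. These points have spacing $O(1/L)$, and $\Phi(y(h))=\theta_{jl}$ at each of them. The functions $S$ are equicontinuous on $[a,4]$ as $\lambda$ ranges over $[0.9,1]$ and the earlier parameters range over $[0,2]$, by joint continuity on a compact set.

So $L$ can be fixed, large enough to leave the required gap, with the following property. For all values of $\lambda$ and of the parameters, the minimum $v_{jl}$ of (3.7) over $Z_{jl}$ satisfies
$$v(\theta_{jl})\le v_{jl}\le v(\theta_{jl})+\delta_j^2/4,\qquad 0\le l\le j.\tag{3.8}$$
Outside $\bigcup_lZ_{jl}$, the quantity (3.7) is at least $v(0)$, which exceeds $v_{j0}$. So its minimum over $[a,4]$ is $\min_lv_{jl}$.

*The parameters.* Once all stages are complete, $\lambda$ is determined. The parameters range over a countable product of copies of $[0,2]$. With the product topology, they determine $f\in L_2$ continuously. Now $B(h)^{1/2}$ is a seminorm in $f$ bounded by $\|f\|_2$, for every $h$. So each difference
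$$D_{jl}=v_{jl}-v_{j0}=\min_{Z_{jl}}J_{k(j)}-\min_{Z_{j0}}J_{k(j)},\qquad 1\le l\le j,$$
is a continuous function of the parameters. By (3.8), $D_{jl}>0$ whenever $\theta_{jl}=0$, and $D_{jl}<0$ whenever $\theta_{jl}=2$.

The Poincaré–Miranda argument now applies. Replace each $\theta_{jl}$ by the point of $[0,2]$ nearest to $\theta_{jl}+D_{jl}$. This is a continuous map of a compact convex subset of $\mathbb R^{\mathbb N}$ into itself, so it has a fixed point by the Schauder–Tychonoff theorem. The sign conditions force every $D_{jl}$ to vanish there.

For these parameters, each of the $j+1$ disjoint sets $Z_{jl}$ contains an optimal width for sample size $k(j)$. Every $k$ equals $k(j)$ for arbitrarily large $j$, so every $k$ has infinitely many optimal widths. □

## 4. The Minimization

We use one result of FD, their Theorem (1.7). It says that under (1.2), optimal widths exist for all large $k$, and every optimal width is $\alpha k^{-1/3}+o(k^{-1/3})$.

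Put $h_k=\alpha(k+1)^{-1/3}$ and $t_k=1/h_k$. Then
$$h_k=\alpha k^{-1/3}+O(k^{-4/3}),\qquad \frac1{k+1}=2bh_k^3,\qquad 3bh_k^2=\beta(k+1)^{-2/3}.$$
Let $D_k(h)=J_k(h)-3bh_k^2$. Direct expansion gives
$$D_k(h)=b(h-h_k)^2\Big(1+\frac{2h_k}h\Big)-h^2R(1/h).\tag{4.1}$$
By (1.9), the optimal widths are exactly the admissible minimizers of $D_k$. Uniformly for admissible $h\in[h_k/2,2h_k]$,
$$\psi_k(h)=\beta k^{-2/3}-d\,k^{-1}+D_k(h)+O(k^{-5/3}).\tag{4.2}$$
The admissible values of $t$ have bounded gaps, so there is an admissible width $h_k'=h_k+O(h_k^2)$.

(4.3) **Lemma.** *Under* (1.2), *statement* (1.4) *holds if and only if $R(t)=O(1/t)$.*

*Proof.* Suppose $R(t)=O(1/t)$, and let $h$ be optimal. Then $h\sim h_k$ and $D_k(h)\le D_k(h_k')=O(1/k)$. By (4.1), $(h-h_k)^2=O(1/k)$. The uniform estimate of the risk follows from (4.1) and (4.2).

Conversely, suppose (1.4). Given a small admissible $h$, choose $k$ with $h_{k+1}<h\le h_k$. Then $h-h_k=O(k^{-4/3})$. So (1.4), (4.1) and (4.2) give $h^2R(1/h)=O(1/k)=O(h^3)$. □

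*Proof of Theorem* (1.7). Parts (a) and (b) follow from (2.3) and (4.3). The first half of (c) follows from (a).

For the second half, suppose the set of $x_0$ at which (1.4) holds is not null. Almost every $x_0$ is a Lebesgue point of $g^2$, and (b) applies at such points. So $W(y)=O(y)$. Moreover, for some $M$, the closed set of $x_0$ with $\sup_{t\ge1}t|G(t)|\le M$ has positive measure. Let $Z$ be a compact subset of it with measure $|Z|>0$.

Now use the Cantor–Lebesgue argument. We have $G(t)=|\widehat{g^2}(t)|\cos(2\pi tx_0+\phi_t)$, with a phase $\phi_t$ independent of $x_0$. The integral over $Z$ of the squared cosine tends to $|Z|/2$ as $t\to\infty$. Hence $t|\widehat{g^2}(t)|$ is bounded. □

*Proof of Theorem* (1.5). Let $0<\nu<2$. Suppose that, as $k\to\infty$ through some set, every sequence of admissible widths $h\sim h_k$ satisfies
$$h^2R(1/h)=o\big(h_k^{2+\nu}+(h-h_k)^2\big).\tag{4.4}$$
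For such widths, (4.1) becomes
$$D_k(h)=(3b+o(1))(h-h_k)^2+o(h_k^{2+\nu}).$$
In particular $D_k(h_k')=o(h_k^{2+\nu})$. So every optimal $h$ satisfies $(h-h_k)^2=o(h_k^{2+\nu})$. At any admissible widths with this last property, $D_k(h)=o(h_k^{2+\nu})$. By (4.2), the assertions of the theorem hold along the given set, with exponent $(2+\nu)/6$.

By (2.7), condition (4.4) holds with $\nu=\sigma$ along all the integers. This proves (a). It also proves (b) when $p=1$ or $p\ge3$, for then $\tau=\sigma$.

Let $1<p<3$. For large $k$ and $t_{k-1}\le t\le t_k$, the quantities $t^{2-\tau}+(s-t)^2$ and $t_k^{2-\tau}+(s-t_k)^2$ are comparable, uniformly in $s$. Also $s>t_k/2$ implies $s>t/2$. So $R^*(t_k)\le CR^*(t)$. Since $t_k-t_{k-1}\asymp t_k^{-2}$, Proposition (2.10) gives
$$\frac1n\sum_{n<k\le2n}R^*(t_k)\le\frac C{t_n}\int_{t_n}^{2t_n}R^*(t)\,dt\to0 .$$
Thus the Cesàro means of $R^*(t_k)$ tend to zero.

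By the Koopman–von Neumann lemma, a nonnegative sequence with this property tends to zero along a set of density one. For admissible $h\sim h_k$, the definition of $R^*$ gives
$$h^2|R(1/h)|\le R^*(t_k)\,[h^2h_k^\tau+(h-h_k)^2].$$
So (4.4) holds along that set with $\nu=\tau$. This proves (b). □

*Note.* FD also allow an interior reference point when $I$ has a finite endpoint. This restricts the admissible $t$ to an arithmetic progression, without changing their grids. The width $h_k'$ still exists, so (1.5) holds in that setting too.

*Proof of Theorem* (1.6). Take a density from (3.3) or (3.5), and let $m$ be a trap at a large stage $j$. Consider those $k$ with
$$m+0.45\le t_k/\Delta\le m+0.55 .\tag{4.5}$$
They satisfy $k\asymp T^3$, and their number is of order $\Delta T^2$.

Let $t'$ and $t$ be as in (3.2). Both lie within $2\Delta$ of $t_k$. So at $h=1/t'$ and at $h=1/t$, the first term of (4.1) is
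$$O(\Delta^2T^{-4})=O(2^{-j}\eta T^{-2}).$$
Also $(t'^{-2}-t^{-2})R(t')=O(\eta T^{-2}/M)$. For large $j$, then, (3.2) gives
$$D_k(1/t')\le-c\eta T^{-2},\qquad D_k(1/t)>D_k(1/t').$$

The second inequality shows that an optimal $h$ must have $|1/h-t_k|\ge\Delta/20$. Since $h\sim h_k$, (3.1) yields
$$|h-h_k|\ge\frac c{MT}\ge c\,2^{-j}k^{-(2+\nu)/6},\qquad D_k(h)\le-c\,2^{-j}k^{-(2+\nu)/3}.$$
The difference $h_k-\alpha k^{-1/3}$ and the error in (4.2) are negligible beside these bounds, because $\nu<2$ and $T\ge4^j$. In the construction, take $M_j$ so large that $\varepsilon_k\le4^{-j}$ for all $k\ge T_j$. For large $j$, both inequalities of the theorem then hold, with exponent $(2+\nu)/6$, at every $k$ satisfying (4.5).

If all integers in $[1.5M,1.6M]$ are traps, this accounts for at least $cM\Delta T^2=cT^3$ values of $k$ below $CT^3$. So these $k$ have positive upper density. Part (b) follows from (3.3b) when $p\le5/2$, and from (3.5) when $p\ge5/2$; in each case $\nu=\tau$. Part (a) follows from (3.3a) when $p\le3$, and from (3.5) when $p\ge3$; in each case $\nu=\sigma$. □

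*Proof of Theorem* (1.8). Part (a) is Example (3.6).

For (b), let $R_t(u,v)$ be the symmetric bilinear form on $L_2(I)$ associated with the quadratic form $R(t)$. By (2.1) and polarization, it is bounded, and $R_t(u,v)\to0$ as $t\to\infty$ for fixed $u$ and $v$.

Let $U_sg(x)=e^{s/2}g(e^sx)$. A change of variable in $A$ and $V$ gives
$$R(te^{-s})=R_t(U_sg,U_sg).$$
The substitution $x=\pm e^y$ turns $U_s$ into translation. By hypothesis, $e^{y/2}g(\pm e^y)$ and its first two derivatives are in $L_2(\mathbb R)$. So $s\mapsto U_sg$ is twice continuously differentiable into $L_2(I)$. Its first two derivatives at $s=0$ are
$$g_1=xg'+\tfrac12g,\qquad g_2=x^2g''+2xg'+\tfrac14g .$$

It follows that $F(h)=R(1/h)$ is twice continuously differentiable, with
$$hF'(h)=2R_t(g,g_1),\qquad h^2F''(h)+hF'(h)=2R_t(g,g_2)+2R_t(g_1,g_1).$$
Thus $F$, $hF'$ and $h^2F''$ all tend to zero with $h$. Hence
$$B''(h)=2b-2F(h)-4hF'(h)-h^2F''(h)\to2b>0 .$$
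So every $J_k$ is strictly convex on an interval $(0,h_0)$ which does not depend on $k$. For large $k$ this interval contains all the optimal widths, and there is therefore exactly one. □
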